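# RANDOMIZED OPTIMIZATION UNDER BOUNDED NOISE THAT OVERHEARS THE TRIAL PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract —** Randomized algorithms of optimization tolerate almost arbitrary noise, provided that it is independent of the current trial perturbation or asymptotically uncorrelated with it. We remove this proviso for additive noise bounded by $C_v$, in fixed dimension. The noise is chosen by an enemy who knows the past and observes the current point through any sensor whose detection (ROC) curve lies below a given curve $R$.

For $\gamma$-smooth strongly convex functions with Lipschitz gradient, the minimum point can be found against every such enemy if and only if $R(0)=0$. This allows correlations arbitrarily close to one. The minimax mean-square error after $n$ measurements has order $(1+K_n)^{-2(\gamma-1)/\gamma}$, uniformly in $n$ and $R$. Here $K_n$ is the largest $k$ for which the $k$-th iterate of $R$ at $k^2/n$ is at most $1/2$. One algorithm attains this order for all curves of any given ordered family.

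For a fixed curve with $R(0)=0$, other than the identity, and Lipschitz functions on a bounded set, we also find the exact constant. Asymptotically, $n$ measurements amount to knowing the function, up to an additive constant, with uniform error $C_v/(2K_n)$. For the same curves we obtain the exact asymptotic minimax risk in linear regression and a consistency criterion for unbounded noise. Finally, if $R(0)<1$ and the eavesdropping is a minimally disturbing measurement, ideal quantum queries find the minimum at polylogarithmic cost.

**Index Terms —** Randomized algorithm, stochastic approximation, arbitrary noise, eavesdropping, membership set, minimax rate, linear regression, quantum computing.

## I. Introduction

There are two established ways to identify a plant or minimize a function when only the level of the noise is known. The membership set approach keeps every answer compatible with the data. It is valid against any enemy, but its error need not decrease as measurements accumulate. The randomized approach perturbs each measurement point at random and converges to the exact answer. Its price is the assumption that the noise knows essentially nothing about the current perturbation.

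Granichin [1] singles out this assumption as a considerable restriction of the method. He returns to it as the main practical obstacle when he proposes a quantum implementation. A real perturbation is a physical signal, and some of it leaks to whoever produces the noise.

This paper determines what can be achieved between complete secrecy and complete disclosure. Small correlation turns out to be neither necessary nor sufficient for convergence. What matters is whether the enemy can ever rule out a point with certainty.

### A. Preview Example

Let $y_t=\varphi_t\theta^\star+v_t$, where the $\varphi_t=\pm1$ are fair random signs and $|v_t|\le1$.

Suppose first that the enemy receives each sign flipped with probability $p=0.01$. If he transmits half of the received sign as noise, the usual estimate $n^{-1}\sum\varphi_ty_t$ converges to $\theta^\star+0.49$. The membership set remains an interval of length one. So both approaches fail.

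Nevertheless, $\theta^\star$ can be found whatever this enemy does. Put $\Gamma=(1-p)/p$. Every set of noise values is at most $\Gamma$ times as likely under one sign as under the other. Hence the quantiles of the noise under the two signs interlace:
$$q_-(u)\le q_+(\Gamma u),\qquad q_+(u)\le q_-(\Gamma u).$$
Average the quantiles over the levels $u,\Gamma u,\dots,\Gamma^{k-1}u$, where $\Gamma^ku<1$. The difference of the two averages is bounded by a telescoping sum and is at most $2/k$. The same averages computed from the observations therefore differ by $2\theta^\star$, up to $2/k$. With $n$ observations we can take $u$ near $1/n$, and $k$ grows without bound.

Now suppose that the enemy learns the sign exactly with probability $0.01$ and otherwise learns nothing. Let $U_t$ be uniform on $[-1/2,1/2]$ and let $|\theta^\star|\le0.005$. The laws of $U_t-\theta^\star$ and $U_t+\theta^\star$ share at least $0.99$ of their mass, so he can produce the noise $v_t=U_t-\varphi_t\theta^\star$. Then $y_t=U_t$ says nothing about $\theta^\star$. This apparently weaker enemy cannot be defeated.

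### B. Earlier Works

Randomized stochastic approximation goes back to Granichin, Polyak and Tsybakov, and Spall; see [1]–[3]. Regression under arbitrary noise is treated in [1], [4]. The optimal mean-square rate $n^{-(\gamma-1)/\gamma}$ is due to [2], and its dependence on the dimension is studied in [5]–[7].

These consistency results require the noise to be conditionally centered or independent of the perturbation. Remark 3 of [1] allows a conditional correlation that tends to zero. Errors that depend freely on the measurement point are allowed in [7], but they do not average out, so their level must decrease with the required accuracy. The same limitation holds for membership sets [8]. Donoho [9] linked statistical estimation with such worst-case recovery for Gaussian noise.

The closest results come from the theory of hidden bias. In Rosenbaum's bounded-odds model [10], Howard and Pimentel [11] constructed a test that uses extreme observations and withstands any fixed bias under light-tailed alternatives. Ma, Verchand, Berrett, Wang and Samworth [12] showed that a Gaussian mean can be estimated under boundedly biased sampling, with squared error of order $1/\ln n$. Thus the idea that tails resist bounded bias is known. Those results concern independent samples. Here the noise has no fixed law and reacts to the past, the detection curve is arbitrary, and the unknown is a function.

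Our constraint on the enemy has the form of $f$-differential privacy [13]. The lower bounds use the canonical noise of Awan and Vadhan [14], whose Corollary 4.3 is also a population form of the interlacing above. We further use Lepskii's adaptation method in its intersection form [15], [16], the least informative $\cos^2$ density (see [17]), and quantum phase estimation [18], which Jordan [19] applied to gradients.

### C. Contents of This Paper

Section II states the problem. Section III gives the algorithm and the criterion for convergence. Section IV contains the main results: the minimax rate and the exact reduction to a membership set problem. Sections V–VII treat regression, unbounded noise and quantum queries. The proofs are collected in the Appendix.

## II. Problem Statement and Main Assumptions

At step $t=1,2,\dots$ an algorithm chooses $x_t\in\mathbb R^d$, using past observations and fresh random numbers, and observes
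$$y_t=f(x_t)+v_t. \tag{1}$$

Fix $0<\mu<A$, $\gamma\ge2$ and $M>0$, with $M=A/2$ if $\gamma=2$. Let $\ell$ be the largest integer less than $\gamma$, and put $\nu=(\gamma-1)/\gamma$. The class $\mathbb F$ consists of the functions that have a minimum point $\theta^\star$ with $\|\theta^\star\|\le1$ and satisfy the conditions of [1] for all $x,\theta$:

**(A.1)** $\langle x-\theta^\star,\nabla f(x)\rangle\ge\mu\|x-\theta^\star\|^2$.

**(A.2)** $\|\nabla f(x)-\nabla f(\theta)\|\le A\|x-\theta\|$.

**(A.3)** $f\in C^\ell$, and $f(x)$ differs from the Taylor polynomial of degree $\ell$ at $\theta$ by at most $M\|x-\theta\|^\gamma$.

Let $\mathcal F_{t-1}$ describe everything that happened before step $t$. The enemy knows $f$, the algorithm and $\mathcal F_{t-1}$. For each $x$ he specifies the conditional law $Q_{t,x}$ of $v_t$ given $\mathcal F_{t-1}$ and $x_t=x$. The noise is *admissible* if the following conditions hold.

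**(N.1)** $|v_t|\le C_v$, where $C_v>0$.

**(N.2)** $Q_{t,x}(E)\le R(Q_{t,x'}(E))$ for all $t,x,x'$ and all Borel sets $E$.

The *detection curve* $R:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $R(u)\ge u$. We take it to be symmetric: $p\le R(q)$ if and only if $1-q\le R(1-p)$. This loses no generality, since (N.2) also applies to complements [13].

Suppose the enemy watches $x_t$ through a sensor, and every test between two points with false alarm probability $u$ has detection probability at most $R(u)$. Then (N.2) holds, because the event $\{v_t\in E\}$ is such a test. The sensor may be unknown and may change at every step. The identity curve $R=\mathrm{id}$ gives conditional independence of $v_t$ and $x_t$. The curve $R\equiv1$ gives the membership set model.

Put $R(u)=u$ for $u>1$, write $R^k$ for the $k$-th iterate, and define
$$K_n=\max\{k\ge0:\ R^k(k^2/n)\le1/2\}. \tag{2}$$
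The table gives four examples; $\Phi$ is the standard normal distribution function.

| Sensor | $R(u)$ | $K_n$ |
|---|---|---|
| None | $u$ | $\lfloor\sqrt{n/2}\rfloor$ |
| Likelihood ratios at most $\Gamma>1$ | $R_\Gamma(u)=\min\{\Gamma u,\,1-(1-u)/\Gamma\}$ | $\sim\ln n/\ln\Gamma$ |
| Gaussian, means at most $a$ standard deviations apart | $\Phi(\Phi^{-1}(u)+a)$ | $\sim\sqrt{2\ln n}/a$ |
| Exact reading with probability $\delta$ | $\min\{u+\delta,1\}$ | $\le1/(2\delta)$ |

We write $\operatorname{osc}g=\sup g-\inf g$.

## III. Basic Algorithm and Its Convergence

The algorithm is built from *blocks*. A block has distinct points $x^1,\dots,x^m$, a length $n$, an integer $k\ge1$ and a level $u>0$ with $R^k(u)\le1/2$.

1. Make one reserve measurement at each point.
2. Make $n$ measurements at points drawn independently and uniformly from $x^1,\dots,x^m$.
3. Put $u_0=u$ and $u_l=e^{1/(4k)}R(u_{l-1})$. Let $y_{(1)}\le\dots\le y_{(n_i)}$ be the observations made at $x^i$ in step 2, and return
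$$\hat f(x^i)=\frac1{2k}\sum_{l=1}^k\left(y_{(\lfloor n_iu_l\rfloor+1)}+y_{(n_i-\lfloor n_iu_l\rfloor)}\right). \tag{3}$$
If $n_i=0$, return the reserve measurement.

We shall see that $u_k<2/3$, so (3) is well defined. Let $\Omega$ be the oscillation of $\hat f-f$ over the $m$ points. Under (N.1), always $\Omega\le2C_v$.

**Lemma 1.** *Let the noise be admissible, and put $\Lambda=nu/(2^{10}mk^2)$. Then for every $\delta>0$, conditionally on the past before the block,*
$$\mathrm P\{\Omega>(\kappa+\delta)C_v/k\}\le\frac{18m}{\delta(e^\Lambda-1)}$$
*with $\kappa=2$. If $R^{k+1}(u)\le1/4$, this holds with $\kappa=1$. Symmetry of $R$ is not needed.*

For optimization we need not know $R$ itself. It suffices to know an *ordered family* $\mathcal R$ containing it, that is, a family in which any two curves are pointwise comparable. Examples are a single curve and $\{R_\Gamma:\Gamma\ge1\}$.

Let the set of trial perturbations be $\mathcal D=\{re_i:0\le r\le\ell,\ 1\le i\le d\}$, with integer $r$ and coordinate vectors $e_i$. Lagrange interpolation along the axes gives a kernel $\mathcal K:\mathcal D\to\mathbb R^d$ such that
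$$\sum_{\Delta\in\mathcal D}\mathcal K(\Delta)P(\Delta)=\nabla P(0) \tag{4}$$
for every polynomial $P$ of degree at most $\ell$. Put
$$\alpha=\mu/A^2,\qquad q=\sqrt{1-\mu^2/A^2},\qquad c_0=\sum_\Delta\|\mathcal K(\Delta)\|(M\|\Delta\|^\gamma+3C_v).$$

Start from $\hat\theta_0=0$. At stage $j$ put $N=N_j=\lceil q^{-j}\rceil$. For each $k=1,2,4,\dots$ not exceeding $\sqrt N$, do the following.

- Put $u=k/(2\sqrt N)$. Let $\bar R_k$ be the supremum of the identity and of all $S\in\mathcal R$ with $S^k(u)\le1/2$, defined at zero by continuity.
- Run a block with curve $\bar R_k$, parameters $k,u$ and length $\lceil k^{1/2}N^{3/4}\rceil$ at the points $\hat\theta_{j-1}+\beta\Delta$, where $\Delta\in\mathcal D$ and $\beta=k^{-1/\gamma}$.
- Let $B_k$ be the closed ball of radius $c_0k^{-\nu}$ centered at $\beta^{-1}\sum_\Delta\mathcal K(\Delta)\hat f(\hat\theta_{j-1}+\beta\Delta)$.

Intersect $B_1,B_2,B_4,\dots$ in this order for as long as the intersection is nonempty. Let $G_j$ be the point of least norm in the last nonempty intersection, and set
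$$\hat\theta_j=\hat\theta_{j-1}-\alpha G_j. \tag{5}$$
The estimate $\hat\theta(n)$ after $n$ measurements is the result of the last completed stage.

**Theorem 1.** *If $R(0)=0$ and $R\in\mathcal R$, then for every $f\in\mathbb F$ and every admissible noise the estimates (5) converge to $\theta^\star$ with probability 1 and in mean square.*

*If $R(0)>0$, then there are two functions in $\mathbb F$ with different minimum points, and admissible noises for them, such that the observations of any algorithm have the same law in both cases.*

The proof is in Appendix D.

*Remark 1.* The convergence proof uses (N.2) only for points of one block, and these lie within a fixed distance of each other. It therefore also covers an enemy who sees $x_t$ plus a nondegenerate Gaussian error on all of $\mathbb R^d$, however small its fixed covariance.

## IV. Rate of Convergence

Let $\mathcal E_n(R)$ be the infimum, over all algorithms with $n$ measurements, of the supremum of $\mathrm E\|\hat\theta-\theta^\star\|^2$ over $f\in\mathbb F$ and admissible noises.

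**Theorem 2.** *There are $c_1,c_2>0$, depending only on $d,\gamma,\mu,A,M,C_v$, such that for all $n\ge1$ and all detection curves $R$,*
$$c_1(1+K_n)^{-2(\gamma-1)/\gamma}\le\mathcal E_n(R)\le c_2(1+K_n)^{-2(\gamma-1)/\gamma}.$$
*Algorithm (5) attains the upper bound when it is run with any ordered family containing $R$.*

This is also proved in Appendix D.

*Remark 2.* With the family $\{R_\Gamma\}$, one algorithm has the classical rate $n^{-\nu}$ under independence and the optimal rate $(\ln\Gamma/\ln n)^{2\nu}$ for each fixed $\Gamma>1$. Protection against this leakage costs only a constant factor when there is none.

*Remark 3.* Every fixed $R\ne\mathrm{id}$ has $K_n=O(\ln n)$, so it destroys all polynomial minimax rates. If $R$ varies with $n$, the classical rate survives exactly when $\tau=\max_u(R(u)-u)$ is $O(n^{-1/2})$. Indeed, $R^k(u)\le u+k\tau$. Conversely, concavity gives $R(u)\ge(1+\tau)u$ on $[0,1/2]$, so $(1+\tau)^{K_n}K_n^2\le n/2$.

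The next theorem gives the information content of the measurements with the exact constant. It does not assume (A.1)–(A.3).

**Theorem 3.** *Let $R(0)=0$ and $R\ne\mathrm{id}$. Let measurements be made in a bounded Borel set $X\subset\mathbb R^d$, and fix $L>0$. Then there is a constant $c$ such that, with*
$$\varepsilon_n^\pm=\left(1\pm cK_n^{-1/2}\right)\frac{C_v}{2K_n},$$
*the following statements hold for all large $n$.*

*(a) One block of $n$ measurements in total yields a function $\hat f$ such that, for every $L$-Lipschitz $f$ and every admissible noise, with probability at least $1-e^{-K_n}$,*
$$\min_{a\in\mathbb R}\ \sup_X|\hat f-f-a|\le\varepsilon_n^+.$$

*(b) For every Borel function $g$ and every algorithm with $n$ measurements there is a law $\mathrm P_g$ with the following property. For each Borel $f$ with $\sup_X|f-g|\le\varepsilon_n^-$, some admissible noise puts the law of the observations and the output within total variation distance $1/K_n$ of $\mathrm P_g$.*

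The proof is in Appendix E.

*Remark 4.* Thus the problem becomes a membership set problem with the noise level divided by $2K_n$. To state this precisely, take a class of $L$-Lipschitz functions that is closed under adding constants. Take a target $\theta(f)\in\mathbb R^p$ that ignores constants, such as the minimum point. Let $\operatorname{rad}(\varepsilon)$ be the supremum over $g$ of the radius of the smallest ball containing $\{\theta(f):\sup|f-g|\le\varepsilon\}$.

By (a), the error $\operatorname{rad}(\varepsilon_n^+)$ is attainable with probability tending to one. Conversely, let $r<\operatorname{rad}(\varepsilon_n^-)$. By Helly's theorem, one of these sets contains at most $p+1$ points that no ball of radius $r$ covers. By (b), every algorithm then errs by more than $r$, in the worst case, with probability at least $1/(p+1)-1/K_n$.

## V. Linear Regression Parameter Estimation

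Consider
$$y_t=\langle\varphi_t,\theta^\star\rangle+v_t,\qquad\|\varphi_t\|\le1,\quad\|\theta^\star\|\le1,$$
where the algorithm chooses the inputs $\varphi_t\in\mathbb R^d$.

**Theorem 4.** *If $R(0)=0$ and $R\ne\mathrm{id}$, then as $n\to\infty$*
$$\inf\ \sup\ \mathrm E\|\hat\theta-\theta^\star\|^2=(1+o(1))\,\frac{d}{2(d+1)}\,\frac{C_v^2}{K_n^2}.$$
*The infimum is over algorithms with $n$ measurements, and the supremum is over $\theta^\star$ and admissible noises.*

The proof is in Appendix F. For $d=1$, $C_v=1$ and the curve $R_\Gamma$ of the preview example, the best root-mean-square error is asymptotically $\ln\Gamma/(2\ln n)$.

## VI. Unbounded Noise

Let $C:(0,1)\to[1,\infty)$ be nonincreasing, and replace (N.1) by a tail bound:

**(N.1′)** $Q_{t,x}\{|v|>C(u)\}\le u$ for all $u\in(0,1)$.

Put $w_k=\max\{u:R^k(u)\le1/2\}$.

**Theorem 5.** *Let $R(0)=0$ and $R\ne\mathrm{id}$. Under (N.1′) and (N.2), the minimax mean-square error over $\mathbb F$ tends to zero if and only if*
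$$\liminf_{k\to\infty}C(w_k)/k=0.$$

The proof is in Appendix G.

*Remark 5.* For $R_\Gamma$ with $\Gamma>1$, Gaussian tail bounds suffice and exponential ones do not. For the Gaussian curve even Gaussian tail bounds fail. The noise built in the proof can have an arbitrarily small second moment. Hence a second-moment bound, as used in [1], is insufficient for every such curve.

## VII. Quantum Computer and Randomized Algorithms

### A. The Query Model

The input register is spanned by states $|x\rangle$, where $x$ runs over a finite set chosen by the algorithm. The output register is $L^2(\mathbb R)$.

The enemy's sensor has detection curves below $R$, and its reading has density $W_t(z|x)$. We assume that it acts by the minimally disturbing measurement: the reading $z$ multiplies $|x\rangle$ by $\sqrt{W_t(z|x)}$. The enemy then chooses $v_t$ from $z$ and the past, and the query acts by
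$$|x\rangle\,\psi(y)\mapsto|x\rangle\,\psi(y-f(x)-v_t).$$
He has no other access to the registers, and all other operations are exact. Basis inputs and sharply localized output states reproduce (1).

### B. Optimization with Quantum Queries

**Theorem 6.** *If $R(0)<1$, then in this model, for $\epsilon,\delta\in(0,1/4)$, the minimum point of any $f\in\mathbb F$ can be found within $\epsilon$, with probability at least $1-\delta$, by*
$$O\!\left(\ln^2(1/\epsilon)\,\ln\frac{\ln(1/\epsilon)}\delta\right)$$
*queries. No bound on the noise is needed. The implied constant depends on $d,\mu,A,R$.*

The proof, in Appendix H, is an application of phase estimation. Its interest lies in the comparison with the classical lower bounds. For $R_\Gamma$ with $\Gamma>1$, the proof of Theorem 2 shows that classical algorithms need $\exp(c\epsilon^{-1/\nu})$ measurements for small $\epsilon$. For $0<R(0)<1$ they cannot reach small $\epsilon$ at all.

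## VIII. Conclusion

For bounded additive noise, one integer $K_n$ describes the whole range between randomized estimation and membership sets. Convergence survives strong leakage as long as $R(0)=0$, but polynomial rates survive no fixed nontrivial curve.

The lower bounds are worst cases over all sensors allowed by $R$, and a particular known sensor may be less harmful. The numerical constants of Lemma 1 are not optimized. Growing dimension, filtering and the general loss $F(w,x)$ of [1] are not treated here.

## Appendix

The letter $c$ denotes constants whose values may change.

### A. Properties of the Iterates

**Lemma 2.**

*(a) $R^k(au)\le aR^k(u)$ for $a\ge1$.*

*(b) $K_n$ is nondecreasing, $K_n\le\sqrt n$, and $1+K_n\le2\sqrt{n/n'}\,(1+K_{n'})$ for $n'\le n$.*

*(c) If $R(0)=0$, then $K_n\to\infty$. Otherwise $R^k(0)>1/2$ for some $k$.*

*(d) If $1\le k\le K_n/2$, then $R^k(k/\sqrt n)\le1/2$.*

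*(e) If $R\ne\mathrm{id}$, then $\rho=2R(1/2)>1$ and $R(u)\ge\rho u$ on $[0,1/2]$. In particular, $K_n=O(\ln n)$.*

*Proof.* By concavity $R(u)/u$ is nonincreasing, which gives (a). It also gives (e), because a nonzero nonnegative concave function $R(u)-u$ on $[0,1]$ is positive at $1/2$.

The quantity $R^k(u)\ge u$ is nondecreasing in $k$ and $u$. This gives the first two claims of (b) and the bound $K_{n'}\ge\lfloor K_n\sqrt{n'/n}\rfloor$, which implies the third.

Part (c) follows from continuity and from $1-R(u)\le(1-R(0))(1-u)$ on $[0,1]$.

For (d), put $S=R^k$, $u=4k^2/n\le1/2$ and $w=\sqrt{u/2}\ge u$. Then $S(S(u))\le1/2$. If $S(w)>1/2$, then (a) gives $S(u)>u/(2w)=w$, so $S(S(u))>1/2$, a contradiction. Finally, $w\ge k/\sqrt n$. ∎

### B. Proof of Lemma 1

Put $T=e^{1/(4k)}R$, so that $u_l=T^l(u)$ for all $l\ge0$. By Lemma 2(a),
$$u_l\le e^{l/(4k)}R^l(u). \tag{6}$$
In particular, $u_k\le e^{1/4}/2<2/3$.

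Let $F_i$ be the empirical distribution function of the noise values used at $x^i$, and let $H(p)=\#\{1\le l\le k:u_l<p\}$. Writing each order statistic as an integral of an indicator gives
$$\hat f(x^i)-f(x^i)=\frac1{2k}\int_{-C_v}^{C_v}\big[H(1-F_i(s))-H(F_i(s))\big]\,ds.$$
Therefore $\Omega\le(2k)^{-1}\int_{-C_v}^{C_v}D(s)\,ds$, where
$$D(s)=\max_{i,j}\Big\{\big[H(1-F_i(s))-H(1-F_j(s))\big]+\big[H(F_j(s))-H(F_i(s))\big]\Big\}. \tag{7}$$
We bound $D(s)$ for each $s$ separately, so no uniform convergence of the $F_i$ is needed.

Fix $s$ and put $\lambda=1/(32k)$. For $E$ equal to $(-\infty,s]$, $(s,\infty)$ or $\mathbb R$, define sums over step 2:
$$S_i(E)=\frac mn\sum_t\mathbf 1\{x_t=x^i,\ v_t\in E\},\qquad V_i(E)=\frac1n\sum_tQ_{t,x^i}(E).$$
The indicator has conditional mean $Q_{t,x^i}(E)/m$. Successive conditioning and $1+a\le e^a$ give, for every real $b$,
$$\mathrm E\exp\Big\{\frac nm\big(bS_i-(e^b-1)V_i\big)\Big\}\le1.$$

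Let $r\in\{1,\dots,k\}$, and note that $\Lambda=n\lambda^2u/m$. Apply Markov's inequality with $b=\pm\lambda$. Outside an event of probability $6me^{-r\Lambda}$, for all $i$ and all three sets,
$$S_i\le e^\lambda(V_i+r\lambda u),\qquad V_i\le e^\lambda(S_i+r\lambda u).$$
Consequently,
$$S_i\le e^{2r\lambda}\max(V_i,u),\qquad V_i\le e^{2r\lambda}\max(S_i,u). \tag{8}$$

Assume (8). Since $V_i(\mathbb R)=1$ and $u\le1/2<e^{-2r\lambda}$, we have $e^{-2r\lambda}\le S_i(\mathbb R)\le e^{2r\lambda}$. In particular, every $n_i$ is positive.

For either half-line $E$, let $p_i=S_i(E)/S_i(\mathbb R)$ be its empirical frequency. By (N.2) and concavity, $V_i(E)\le R(V_j(E))$. Together with (8) and Lemma 2(a), this yields
$$p_i\le e^{4r\lambda}\max(V_i,u)\le e^{8r\lambda}R(\max(p_j,u))\le T^r(\max(p_j,u)). \tag{9}$$
If $H(p_j)=h<k$, then $p_j\le u_{h+1}$. Hence $p_i\le u_{h+1+r}$ and $H(p_i)\le h+r$. The last bound is trivial if $h=k$. Thus each bracket in (7) is at most $r$, and $D(s)\le2r$.

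Suppose also that $r=1$ and $R^{k+1}(u)\le1/4$. If the first bracket is positive, then $1-F_j(s)\le u_k$, so $1-F_i(s)\le u_{k+1}$ by (9). If the second is positive, then $F_i(s)\le u_k$. Both cannot happen, because (6) gives $u_k+u_{k+1}\le e^{1/2}/2<1$. So $D(s)\le1$ in this case.

Let $Z(s)$ be the least $r\le k$ for which all the inequalities (8) hold, and put $Z(s)=k+1$ if there is none. Since always $D(s)\le2k$, in both cases of the lemma
$$D(s)\le\kappa+3(Z(s)-1),\qquad\mathrm E(Z(s)-1)\le\sum_{r\ge1}6me^{-r\Lambda}=\frac{6m}{e^\Lambda-1}.$$
Integration over $s$ and Markov's inequality finish the proof. ∎

### C. How the Enemy Hides a Function

We use the following result of Awan and Vadhan [14, Definition 3.1, Lemma 3.6 and Theorem 3.9], applied to the tradeoff function $1-R$. For every detection curve $R\ne\mathrm{id}$ there is a random variable $\zeta$, symmetric about zero and with continuous distribution function $G$, such that
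$$\mathrm P\{\zeta+s\in E\}\le R(\mathrm P\{\zeta+s'\in E\})\quad\text{for }|s-s'|\le1, \tag{10}$$
$$G(s+1)=R(G(s))\quad\text{whenever }G(s)>0. \tag{11}$$

**Lemma 3.** *Let $k\ge1$, $w\ge0$ and $R^k(w)>1/2$. Let $\varepsilon,\sigma>0$ satisfy $(2k+1)\varepsilon+\sigma\le C_v$, and fix $g$. To each $f$ with $\sup|f-g|\le\varepsilon$ one can assign an admissible noise with the following property. For every algorithm with $n$ measurements, the law of the observations and the output is within total variation distance $3\varepsilon\sqrt{nw}/\sigma$ of a law $\mathrm P_g$ that does not depend on $f$.*

*Proof.* If $G(-k)>w$, then (11) gives $1/2=G(0)\ge R^k(w)$, which is false. Hence $\mathrm P\{|\zeta|>k\}\le2w$. For $R=\mathrm{id}$ take $\zeta=+\infty$. Then $w>1/2$, so both this bound and (10) still hold.

Let $[\,\cdot\,]$ denote clipping to $[-(2k+1)\varepsilon,(2k+1)\varepsilon]$. Let $\xi$ be independent of $\zeta$, with density $\sigma^{-1}\cos^2(\pi s/(2\sigma))$ on $[-\sigma,\sigma]$. With fresh copies at each step, put
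$$v_t=[\,2\varepsilon\zeta+g(x_t)-f(x_t)\,]+\xi.$$
Condition (N.1) holds by the choice of $\varepsilon$ and $\sigma$. Condition (N.2) follows from (10) by conditioning on $\xi$ and using concavity.

Define $\mathrm P_g$ by the observations $y_t=g(x_t)+[2\varepsilon\zeta]+\xi$. Given $x_t$ and $\zeta$, the two observations differ by a shift of size at most $\varepsilon$. The shift is zero when $|\zeta|\le k$.

The derivative of the square root of the density of $\xi$ has $L^2$ norm $\pi/(2\sigma)$. By joint convexity, the squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between the two conditional laws of $y_t$ is therefore at most
$$h^2=2w\left(\frac{\pi\varepsilon}{2\sigma}\right)^2.$$
This holds for every past and every $x_t$, and the algorithm's own transition laws are the same in both cases. Integrating from the last step to the first, the Hellinger affinity of the full laws is at least $1-nh^2/2$. Their total variation distance is thus at most $h\sqrt n\le3\varepsilon\sqrt{nw}/\sigma$. ∎

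### D. Proofs of Theorems 1 and 2

*Upper bounds.* Since $\mathcal R$ is ordered, $\bar R_k$ is, on $(0,1]$, the limit of a nondecreasing sequence of the curves defining it. It is concave and continuous there. By Dini's theorem the iterates at $u$ converge too, so its $k$-th iterate at $u$ is at most $1/2$. Thus all blocks are well defined.

Fix a stage $j$ and put $N=N_j$. Let $k^*$ be the largest power of two not exceeding $\max(1,K_N/2)$, so that $k^*\ge(1+K_N)/8$.

By (4) and (A.3), $B_k$ contains $\nabla f(\hat\theta_{j-1})$ whenever its block has $\Omega\le3C_v/k$. This is always so for $k=1$. For $2\le k\le k^*$, Lemma 2(d) gives $R\le\bar R_k$. Lemma 1 then shows that $B_k$ misses the gradient with probability at most $18m/(e^{\Lambda_k}-1)$, where
$$m=d\ell+1,\qquad\Lambda_k=\frac{(\sqrt N/k)^{1/2}}{2^{11}m}.$$

If no ball with $k\le k^*$ misses the gradient, then both $G_j$ and the gradient lie in $B_{k^*}$. If the first miss occurs at $k\le k^*$, both lie in $B_{k/2}$. Hence
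$$\|G_j-\nabla f(\hat\theta_{j-1})\|\le2c_0(k^*)^{-\nu}+Y_j,$$
where $Y_j=4c_0k^{-\nu}$ in the second case and $Y_j=0$ in the first. The numbers $\sqrt N/k\ge1$ form a geometric progression with ratio two, so
$$\mathrm EY_j^2\le cN^{-\nu}\sum_k\frac{(\sqrt N/k)^{2\nu}}{e^{\Lambda_k}-1}\le cN^{-\nu}. \tag{12}$$

By (A.1) and (A.2), $\|x-\alpha\nabla f(x)-\theta^\star\|\le q\|x-\theta^\star\|$. So $r_j=\|\hat\theta_j-\theta^\star\|$ satisfies
$$r_j\le qr_{j-1}+c(1+K_{N_j})^{-\nu}+\alpha Y_j. \tag{13}$$
By (12), $\sum_j\mathrm EY_j^2<\infty$, so $Y_j\to0$ with probability 1. If $R(0)=0$, Lemma 2(c) and (13) give $r_j\to0$ with probability 1.

For any $R$, Minkowski's inequality, (12) and Lemma 2(b) give
$$(\mathrm Er_j^2)^{1/2}\le q^j+c\sum_{i\le j}q^{j-i}(1+K_{N_i})^{-\nu}\le q^j+c(1+K_{N_j})^{-\nu}\sum_{i\le j}q^{(j-i)/2}.$$
Since $q^j\le2/N_j$, this is at most $c(1+K_{N_j})^{-\nu}$.

Stage $i$ uses at most $cN_i$ measurements. So if $j$ is the last stage completed after $n$ measurements, then $n\le cN_j$, with the convention $N_0=1$. Lemma 2(b) now gives the upper bound of Theorem 2 and the mean-square convergence in Theorem 1. No constant depends on $R$ or $\mathcal R$.

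*Lower bounds.* Let $\phi$ be smooth and compactly supported, with $\phi(x)=\langle x,e_1\rangle$ on the unit ball. For $k\ge1$ put $h=k^{-1/\gamma}$, $b=(\mu+A)/2$ and
$$g(x)=\frac b2\|x\|^2,\qquad f_\pm(x)=g(x)\pm\eta h^\gamma\phi(x/h). \tag{14}$$
Choose $\eta\in(0,b]$ small, independently of $k$. Then the Hessians of $f_\pm$ lie between $\mu I$ and $AI$, condition (A.3) holds by scaling, and $\sup|f_\pm-g|\le C_v/(24k)$. The minimum points are $\mp(\eta/b)k^{-\nu}e_1$, so $f_\pm\in\mathbb F$.

Apply Lemma 3 with
$$k=K_n+1,\qquad w=k^2/n,\qquad\varepsilon=C_v/(24k),\qquad\sigma=C_v/2.$$
Both laws are within $1/4$ of $\mathrm P_g$, hence within $1/2$ of each other. For one of the two functions the error is therefore at least $(\eta/b)k^{-\nu}$ with probability at least $1/4$. This proves the lower bound of Theorem 2.

If $R(0)>0$, choose instead $k$ with $R^k(0)>1/2$ and take $w=0$. The noises do not depend on $n$, and the two laws coincide for every $n$. This completes the proof of Theorem 1. ∎

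### E. Proof of Theorem 3

Write $K=K_n$ and $i=\lceil\sqrt K\rceil$. By Lemma 2, $K\to\infty$, $K=O(\ln n)$, and $\rho^i$ grows faster than every power of $K$.

(a) Take a $K^{-2}$-net of $X$ with $m=O(K^{2d})$ points. Run a block on it with length $n-m\ge n/2$ and
$$k=K-2i,\qquad u=R^i(K^2/n).$$
The first $K$ iterates of $K^2/n$ are at most $1/2$. So Lemma 2(e) gives, for large $n$,
$$u\ge\rho^iK^2/n,\qquad R^{k+1}(u)=R^{K-i+1}(K^2/n)\le\rho^{1-i}/2\le1/4.$$
Thus $\Lambda\ge\rho^i/(2^{11}m)\ge2K$ for large $n$. Lemma 1, with $\kappa=1$ and $\delta=1/k$, gives $\Omega\le(1+1/k)C_v/k$ with probability at least $1-e^{-K}$.

Extend $\hat f$ to $X$ by the value at a nearest point of the net. The left side in (a) equals $\frac12\operatorname{osc}(\hat f-f)$. It is at most $\Omega/2+LK^{-2}\le\varepsilon_n^+$.

(b) Put $k=K+1+i$ and $w=\rho^{-i}(K+1)^2/n$. For large $n$ we have $(K+1)^2/n\le1/2$, so $R^i(w)\ge(K+1)^2/n$ by Lemma 2(e). Then $R^k(w)>1/2$ by (2).

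Apply Lemma 3 with $\sigma=C_v/K$ and $\varepsilon=(C_v-\sigma)/(2k+1)\ge\varepsilon_n^-$. The total variation distance is at most $3K\rho^{-i/2}$, which is below $1/K$ for large $n$. ∎

### F. Proof of Theorem 4

Jung's theorem [20] states that a set of diameter $D$ in $\mathbb R^d$ lies in a ball of radius $D\sqrt{d/(2d+2)}$. This is the circumradius of a regular simplex with edge $D$.

Apply Theorem 3(a) on the unit ball with $L=1$, and form the set
$$\Theta=\{\theta:\ \|\theta\|\le1,\ \operatorname{osc}(\hat f-\langle\cdot,\theta\rangle)\le2\varepsilon_n^+\}.$$
It contains $\theta^\star$ with probability at least $1-e^{-K_n}$. Since $\operatorname{osc}\langle\cdot,\theta-\theta'\rangle=2\|\theta-\theta'\|$, its diameter is at most $2\varepsilon_n^+$. Output the center of its smallest enclosing ball, or zero if it is empty. The risk is at most
$$\frac{2d}{d+1}(\varepsilon_n^+)^2+4e^{-K_n}.$$

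Conversely, let $\theta_0,\dots,\theta_d$ be the vertices of a regular simplex with center zero and edge $2\varepsilon_n^-$. On the unit ball, every function $\langle\cdot,\theta_i\rangle$ is within $\varepsilon_n^-$ of
$$g(x)=\tfrac12\big(\max_i\langle x,\theta_i\rangle+\min_i\langle x,\theta_i\rangle\big).$$
Projecting an estimate onto the simplex reduces its losses and bounds them by $4(\varepsilon_n^-)^2$. The average over $i$ of $\|\hat\theta-\theta_i\|^2$ is always at least the squared circumradius. By Theorem 3(b), the largest risk is therefore at least
$$\left(\frac{2d}{d+1}-\frac4{K_n}\right)(\varepsilon_n^-)^2.$$
The two bounds agree asymptotically. ∎

### G. Proof of Theorem 5

We have $w_0=1/2$ and, by Lemma 2(e), $0<w_{k+1}\le w_k/\rho$. Fix $i$ with $\rho^i\ge2$, so that $w_{k+i}\le w_k/2$.

*Sufficiency.* Given $\delta>0$, choose $k$ such that $u=w_k\le1/3$ and $C'=C(w_{k+i})\le\delta k$. Run a block with these $k,u$ on a fixed $\delta$-net of the unit ball, and let its length tend to infinity.

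The noise clipped to $[-C',C']$ is admissible with level $C'$. By Lemma 1, a block with that noise has $\Omega\le3\delta$ with probability tending to one.

Each value is clipped with conditional probability at most $u/2$. By Chebyshev's inequality for martingales, with probability tending to one every point is visited and fewer than a fraction $u$ of its values are clipped. Since $u\le u_l<2/3$, clipping then changes none of the order statistics in (3). Both limits are uniform in the enemy.

Let $\hat\theta$ minimize $\hat f$ over the net. On these events, (A.1) and (A.2) give
$$\frac\mu2\|\hat\theta-\theta^\star\|^2\le f(\hat\theta)-f(\theta^\star)\le\frac A2\delta^2+3\delta.$$
The error never exceeds 2, and $\delta$ is arbitrary.

*Necessity.* Now $C(w_k)\ge\delta k$ for some $\delta>0$ and all $k$. For $\sup|f-g|\le\varepsilon$, use the unclipped noise
$$v_t=2\varepsilon\zeta+g(x_t)-f(x_t).$$
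It satisfies (N.2) by (10), and the observations do not depend on $f$.

To check (N.1′), fix $u\in(0,1)$ and take the least $k\ge1$ with $2w_k\le u$. By (11), $G(-k)\le w_k$, so $|v_t|>(2k+1)\varepsilon$ has probability at most $u$. If $k>i$, then $u<2w_{k-1}\le w_{k-1-i}$. In all cases, therefore,
$$C(u)\ge\max\{1,\delta(k-1-i)\}.$$
For a sufficiently small fixed $\varepsilon$, the right side is at least $(2k+1)\varepsilon$ for all $k$. Two functions of the form (14) within $\varepsilon$ of $g$ are then indistinguishable for every $n$. ∎

### H. Proof of Theorem 6

We first estimate a difference $D=f(x')-f(x)$ known to satisfy $|D|\le2A$. Prepare the input $(|x\rangle+|x'\rangle)/\sqrt2$. Prepare the output $\psi(y)=e^{-\mathrm ipy}\chi(y)$, where $\chi$ is the normalized indicator of an interval of length $4A$.

Whatever $v_t$ is, the two shifted copies of $\psi$ have inner product $e^{\mathrm ipD}(1-|D|/(4A))$. Averaged over the enemy's reading, the input qubit therefore has off-diagonal element $\frac12b_te^{\mathrm ipD}$, where
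$$b_t=\Big(1-\frac{|D|}{4A}\Big)\int\sqrt{W_t(z|x)W_t(z|x')}\,dz\ge\frac{1-\tau}2.$$
Here $\tau=\max_u(R(u)-u)$ bounds the total variation distance between the two laws of the reading. It is less than one because $R(0)<1$.

After the query, toss a fair coin and measure the Pauli observable $X$ or $Y$. Multiply the result by $\mathrm i$ in the second case. The resulting number has modulus one and conditional mean $\frac12b_te^{\mathrm ipD}$. By Azuma's inequality, the argument of the sum of $O((1-\tau)^{-2}\ln(1/\delta'))$ such numbers is within $\pi/4$ of $pD$, modulo $2\pi$, with probability at least $1-\delta'$.

If $D$ is known to lie in an interval of length $l$, take $p=\pi/l$. One such round then confines $D$ to an interval of length $l/2$.

Now run gradient descent from zero with step size $\alpha$. Use forward differences with increment $\beta=c\epsilon\le1$, each estimated within $\beta^2$. The gradient error is at most $\sqrt d(A/2+1)\beta$. For small $c$, as long as all rounds succeed,
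$$r_j\le qr_{j-1}+(1-q)\epsilon/2.$$
Thus $r_j\le1$, which justifies $|D|\le2A$, and $r_j\le\epsilon$ after $O(\ln(1/\epsilon))$ iterations. There are $O(\ln^2(1/\epsilon))$ rounds in all. Taking $\delta'$ equal to $\delta$ divided by their number completes the proof. ∎
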